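# Distributed Half-Duplex Relaying over Many Identical Erasure Hops: At a Fixed Budget, the Optimal Excess Age Is Polynomial but Below the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the average age of information over a line of $N$ independent erasure links with a common, fixed success probability $p\in(0,1)$. Each relay is half-duplex, may transmit in a fraction $\eta$ of the slots, and decides for itself whether to receive or to forward. It has unlimited feedback from downstream, but learns about upstream events only from the packets it decodes. Unconstrained full-duplex relays would achieve the age $N/p$, and we bound the excess over this value.

For fixed $\eta$ and large $N$ we prove three results. Every such policy has excess at least $N^{0.266}$. Among policies that never resume forwarding an update after setting it aside, the optimal excess is $N^{1/2+o(1)}$; this class contains the threshold rules known from the two-hop problem. A simple policy that occasionally listens for one slot, when its packet reaches a record lateness, has excess at most $N^{3/8+o(1)}$. When $\eta\le N^{-3/8-\varepsilon}$, the same policy attains the optimal excess $(1+o(1))/(2p\eta)$. The exact exponent for fixed $\eta$ remains open.

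**Index Terms**—Age of information, multi-hop relaying, half-duplex, distributed scheduling, random walks in cones.

## I. Introduction

A remote monitor is only as useful as its most recent status update is fresh. The age of information (AoI) measures this freshness as the time since the newest delivered update was generated [2]. When updates travel through half-duplex relays, every relay faces the same choice in every slot: forward the update it holds, or listen for a newer one. This paper studies the cost of leaving that choice to the relays.

### A. Background

If all links can operate at once, the age on a line adds over the hops [3], [4]. For $N$ slotted links with success probability $p$, its average is $N/p$. Age-optimal queueing disciplines for interference-free networks were identified in [5].

With interference, Tripathi, Talak and Modiano [6] showed that a stationary randomized schedule with activation frequencies $f_e$ has average age $\sum_e 1/(pf_e)$. Under the half-duplex constraint this is at least $2(N-1)/p$. They also proposed adaptive heuristics for a centralized controller. Energy limits have been studied for two hops [7] and for a line with a constrained source [8], and distributed half-duplex access in [9].

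The closest work is that of Gu, Wang, Chen, Li and Vucetic [1]. They considered one half-duplex relay with a limit on its forwarding rate. The relay observes its own age $k$ and, through feedback, the age gain $d$ that a delivery would bring. Their optimal policy mixes two deterministic policies of switching type. They also introduced double threshold relaying (DTR), which forwards when $k\le\delta_1$ and $d\ge\delta_2$, and found it numerically close to optimal.

### B. Motivation and Contributions

The two-hop analysis in [1] was offered as a first step toward multi-hop systems. A long line brings a new difficulty. Packets advance at random speeds, so a fresh packet often catches up with a stale one. The relay holding the stale packet is busy forwarding it and cannot hear that something better is waiting. It can find out only by listening, which delays its own packet. *How much age must be lost in this way? Do the two-hop threshold rules keep the loss near its minimum? If not, when should a relay listen?*

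For identical links and large $N$, our contributions are as follows.

- We prove that every distributed policy exceeds $N/p$ by at least $N^{0.266}$. The bound allows unlimited headers, common randomness and complete feedback from all downstream links. It assumes that a listening node cannot distinguish an erasure from silence.
- We show that, for a fixed budget, the best *non-resuming* policy has excess $N^{1/2+o(1)}$. DTR and the deterministic switching-type rules of [1] are non-resuming, whatever their thresholds.
- We give a policy, *record-triggered listening* (RTL), whose excess for a fixed budget is at most $N^{3/8+o(1)}$. It needs only polls, one-hop acknowledgments, a clock, and a flag and one number in the header. Hence the two-hop switching structure is not optimal in long lines.

We are not aware of an earlier polynomial lower bound on this excess, or of an earlier distributed policy with excess $o(\sqrt N)$.

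Several tools are borrowed. The backward paths in the converse are the classical duals of coalescing walks [10]. Comparing several walks with one common random wall is familiar from pursuit and persistence problems [11], [12]. The statistic in the RTL header follows the CUSUM recursion [13].

### C. Organization

Section II gives the model and Section III the results. Section IV proves the lower bounds, Section V analyzes RTL, and Section VI concludes. The auxiliary lemmas are proved in the appendices.

***Notation***: We write $L=\ln N$ and $K=\lceil L^5\rceil$. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. Throughout, $N$ is sufficiently large in terms of $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$, uniformly over policies and starting times.

## II. System Model and Problem Formulation

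### A. System Description

Node $0$ is the source, nodes $1,\dots,N-1$ are relays, and node $N$ is the destination. Link $n$ leads from node $n-1$ to node $n$. The channel variables $\xi_n(t)$, $n\ge1$, $t\ge0$, are independent Bernoulli($p$). Those with $n>N$ are used only in the analysis.

In slot $t$, node $n$ takes the receiving action $w_n(t)=0$ or the forwarding action $w_n(t)=1$. The destination always receives, and $w_0(t)=0$ means that the source is idle. Link $n$ *delivers* in slot $t$ if and only if
$$w_{n-1}(t)=1,\qquad w_n(t)=0,\qquad \xi_n(t)=1 .$$
As in [1], a receiving node polls its predecessor. Node $n$ therefore transmits, and spends energy, when $w_n(t)=1$ and $w_{n+1}(t)=0$.

### B. Age of Information

The source generates updates at will, and every other node keeps its newest update. Let $r_n(t)$ be the generation time of the update at node $n$. Then $r_0(t)=t$. For $n\ge1$ we set $r_n(0)=-1$ and
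$$r_n(t+1)=\begin{cases}r_{n-1}(t),&\text{if link } n\text{ delivers in slot } t,\\ r_n(t),&\text{otherwise.}\end{cases}$$
The AoI of node $n$ is $a_n(t)=t-r_n(t)$. The age gain of relay $n$ is $r_n(t)-r_{n+1}(t)\ge0$.

### C. Optimization Problem Formulation

**Definition 1** (Distributed Policy). Let $U$ be common randomness, independent of the channels. The knowledge of node $n$ is $I_n(0)=U$ and
$$I_n(t+1)=\big(I_n(t),\ (\xi_j(t))_{n<j\le N},\ O_n(t)\big).\tag{1}$$
Here $O_n(t)=I_{n-1}(t)$ if $n\ge 1$ and link $n$ delivers in slot $t$, and $O_n(t)=\emptyset$ otherwise. A policy is *distributed* if each $w_n(t)$ is a function of $n$, $t$ and $I_n(t)$.

Thus a packet may carry everything its sender knows, and it may be sent purely as a control message. By induction on $t$,
$$I_n(t)\ \text{determines}\ I_j(t),\ r_j(t)\ \text{and}\ w_j(t)\ \text{for all}\ j\ge n.\tag{2}$$

**Definition 2** (Non-Resuming Policy). A distributed policy is *non-resuming* if, for every relay $n$, the conditions $r_n(t)>r_{n+1}(t)$, $w_n(t)=0$ and $r_n(t+1)=r_n(t)$ together imply $w_n(t+1)=0$.

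In words, a relay that stops forwarding a useful update listens until it obtains a fresher one. The source is not restricted.

The average AoI and the *excess age* of a policy $\theta$ are
$$\bar\Delta(\theta)=\limsup_{M\to\infty}\frac1M\sum_{t<M}\mathbb E[a_N(t)],\qquad \Gamma(\theta)=\bar\Delta(\theta)-\frac Np .$$
For $\eta\in(0,1]$, a policy is *feasible* if every relay $n$ satisfies
$$\limsup_{M\to\infty}\frac1M\sum_{t<M}\mathbb E\big[w_n(t)(1-w_{n+1}(t))\big]\le\eta .$$
Let $\Gamma^*$ be the infimum of $\Gamma(\theta)$ over feasible distributed policies. Let $\Gamma^*_{\rm NR}$ be the infimum over feasible non-resuming policies.

## III. Main Results

### A. Lower Bounds

Let $\lambda$ be the first Dirichlet eigenvalue of the spherical triangle with angles $2\pi/3,\pi/3,\pi/3$. Its value $\lambda=21.309\ldots$ was certified with interval arithmetic in [14]. Put
$$\nu=\sqrt{\lambda+\tfrac14}-\tfrac12=4.143\ldots,\qquad \chi=\frac{\nu-3}{2\nu-4}>0.266 .$$

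**Theorem 1.** *Fix $p\in(0,1)$. For all sufficiently large $N$ and all $\eta\in(0,1]$,*
$$\Gamma^*\ \ge\ \max\Big\{\frac{N^{\chi}}{(\ln N)^5},\ \ \frac1{2p\eta}-\frac2p\Big\}.$$

**Theorem 2.** *Under the same assumptions, $\Gamma^*_{\rm NR}\ge \sqrt N/(\ln N)^{13}$.*

**Remark 1.** Suppose that each relay $n$ applies a deterministic rule $\theta_n(k,d)$ to its age and age gain, and that $\theta_n(k,d)=0$ implies $\theta_n(k+1,d)=0$. This covers DTR and the switching type of [1, Th. 2]. While such a relay listens without obtaining a fresher update, $k$ grows and $d$ stays fixed. The policy is therefore non-resuming, and Theorem 2 applies with any sampling rule at the source.

### B. Low-Complexity Policy $\theta_{\rm RTL}$

Set
$$B=\lceil N^{3/4}\rceil,\quad \rho=B^{-1/3},\quad P=\lceil L^{15}\sqrt B\rceil,\quad m=\big\lceil\max\{1/(p\eta),\,LKP\}\big\rceil .$$
Time is divided into *frames* of $mN^3$ slots. Each frame is divided into *blocks* of $B$ slots, the last of which may be shorter. The policy has four rules.

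1. The source launches a packet every $m$ slots, starting with the first slot of a frame. A packet is *live* at the furthest node it has reached, until it is overwritten there, reaches the destination, or the frame ends.
2. A node without a live packet takes action $0$. A node with a live packet takes action $1$, except under rule 4.
3. Each header contains a flag and a number $h$. At the start of each block, $h$ is reset to $0$ and the flag is set to *active* with probability $1/2$. A new packet is inactive until the next block. After each slot,
$$h\leftarrow\max\{0,\ h+\zeta-p\},$$
where $\zeta$ is the channel variable of the link in front of the packet. A packet that overwrites another keeps its own header.
4. The holder of an active packet with $h=0$ takes action $0$ in that slot with probability $\rho$.

If the holder transmitted, the acknowledgment reveals $\zeta$. Otherwise a private Bernoulli($p$) coin can replace $\zeta$ without changing the law of the system.

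Apart from pauses, $h=0$ means that the lateness "age minus hop count divided by $p$" is at its largest value so far in the block. The fixed age threshold of DTR is thus replaced by a moving one. Reaching it causes at most a one-slot interruption.

**Theorem 3.** *Fix $p\in(0,1)$. For all sufficiently large $N$ and all $\eta\in(0,1]$, the policy $\theta_{\rm RTL}$ is distributed and feasible, and*
$$\Gamma(\theta_{\rm RTL})\le\frac{1+1/N}{2p\eta}+N^{3/8}(\ln N)^{21}.$$
*With $\rho=0$ and $m=\lceil\max\{1/(p\eta),L^2\sqrt N\}\rceil$ instead, the policy is feasible and non-resuming. Its excess is then at most $(1+1/N)/(2p\eta)+\sqrt N(\ln N)^2$.*

**Remark 2.** For $\eta\ge N^{-3/8}$, and in particular for fixed $\eta$, the three theorems give
$$N^{0.266}\le\Gamma^*\le N^{3/8+o(1)},\qquad \Gamma^*_{\rm NR}=N^{1/2+o(1)} .$$
For $\eta\le N^{-3/8-\varepsilon}$ with fixed $\varepsilon>0$, they give $\Gamma^*=(1+o(1))/(2p\eta)$, which RTL attains. These are asymptotic statements. The logarithmic factors are not optimized, and the parameters are not tuned for short lines.

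**Remark 3.** The exponent $3/8$ has an intuitive explanation. A nearby fresher packet is adjacent in a fraction about $B^{-1/2}$ of all slots of a block, but in a fraction about $B^{-1/6}$ of the record slots. About $B^{1/6}$ listening slots per block are therefore enough to find it. Listening then costs $NB^{-5/6}$ and being blocked costs $\sqrt B$, and these balance at $B=N^{3/4}$.

## IV. Proof of Theorems 1 and 2: Lower Bounds on the Excess Age

### A. Information Fronts

For integers $t\ge u\ge0$, define the position of *front* $u$ by
$$X_u(t)=\max\{n: r_n(t)\ge u\}.$$
The front starts at node $0$ at time $u$. Let $\sigma_u$ be the number of slots it takes to reach node $N$. We have $X_v\le X_u$ for $v>u$, and two fronts that meet stay together. We then say that they have *merged*.

While $n=X_u(t)<N$, the front *listens* if $w_n(t)=0$, and it is *blocked* if $w_n(t)=w_{n+1}(t)=1$. In both cases it *pauses*. Otherwise it advances by $\zeta_u(t)=\xi_{X_u(t)+1}(t)$. At a relay, a later front can merge with front $u$ only in a slot in which $u$ listens.

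Define
$$Y_u(t)=\sum_{u\le s<t}\zeta_u(s),\qquad D_u(t)=\sum_{u\le s<t}\zeta_u(s)\mathbf 1\{u\text{ pauses in slot }s\}.$$
We call $D_u$ the *loss*. Up to the arrival time, $X_u=Y_u-D_u$.

Actions are fixed before the channel variables of the slot are drawn. Hence $Y_u$ is a Bernoulli($p$) walk, and $\mathbb E D_u$ is $p$ times the expected number of pauses. Fronts at different nodes have conditionally independent variables $\zeta$. By Hoeffding's inequality, w.o.p.
$$|Y_u(t')-Y_u(t)-p(t'-t)|\le L\sqrt{t'-t}\tag{3}$$
for any prescribed polynomial number of triples $u\le t\le t'$.

The next three lemmas are proved in Appendix A.

**Lemma 1.** *If $\Gamma(\theta)<\infty$, then for every $S$,*
$$\limsup_{M\to\infty}\frac1M\sum_{u<M}\mathbb E D_u(u+S)\le p\,\Gamma(\theta).$$

**Lemma 2.** *Fix a set of at most $N^3$ fronts, a time $t_0$, and an integer $S\in[L^{10},N^2]$. W.o.p. no $K$ of these fronts satisfy all of the following:*

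1. *At time $t_0$ they have started and lie in an interval of length $L^2\sqrt S$.*
2. *Each loses at most $L^2\sqrt S$ during $[t_0,t_0+S)$.*
3. *At time $t_0+S$ they occupy $K$ different nodes below $N$.*

**Lemma 3.** *Let $V_0,\dots,V_3$ be independent walks whose steps are $-1$ with probability $p$ and $0$ otherwise. Suppose that their starting points are within distance $x\ge L^2$ of each other. For $1\le S\le N^2$,*
$$\Pr\{V_0(s)>V_1(s)>\max(V_2(s),V_3(s))\ \text{for all } s\le S\}\le C\,(x/\sqrt S)^\nu .$$

### B. A Front with Small Loss Must Listen Often

Let $T=\lfloor N/(2p)\rfloor$. Fix $u$, put $v=u+\lceil\sqrt T\rceil$, and let $\ell\ge L$ be an integer. Put $t_k=u+\lceil T/4\rceil+k\ell^2$ for $k\ge0$. The intervals $[t_k,t_{k+1})$ contained in $[u,u+T)$ are called *windows*. Let $\Lambda$ be the number of windows in which front $u$ listens, and let $\Lambda_k$ count only those before $t_k$.

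**Lemma 4.** *There is $c_0=c_0(p)>0$ with the following property. If a distributed policy satisfies*
$$\mathbb E D_u(u+T)+\mathbb E D_v(u+T)\le \ell/L\quad\text{and}\quad H:=L^{-8}(\sqrt T/\ell)^{\nu-3}\ge1,\tag{4}$$
*then $\Pr\{\Lambda>H\}\ge c_0$.*

*Proof.* Note that $H\ge1$ implies $\ell\le\sqrt T/L^4$. We show that front $u$ must listen soon after front $v$ comes close, and that it cannot predict this time well.

*Step 1: Free fronts.* Define $\bar X_j(j)=0$ and $\bar X_j(t+1)=\bar X_j(t)+\xi_{\bar X_j(t)+1}(t)$. These Bernoulli walks never pause. They satisfy the analogue of (3), and $X_j\le\bar X_j$.

Stopped when front $j$ arrives, $\bar X_j-X_j$ is a nonnegative submartingale with mean $\mathbb E D_j$. By (4) and the inequalities of Doob and Markov, with probability $1-o(1)$,
$$\bar X_j(t)-X_j(t)\le\ell,\quad D_j(t)\le \ell,\quad \bar X_j(t)<N\qquad(j\in\{u,v\},\ j\le t\le u+T).\tag{5}$$

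*Step 2: A forced listening slot.* The gap $\bar g=\bar X_u-\bar X_v$ equals $(p+o(1))\sqrt T$ at time $v$, w.o.p. It then moves as a lazy symmetric simple walk until it reaches $0$. Let $\tau$ be the first time with $\bar g\le2\ell$. Since $\ell=o(\sqrt T)$, Donsker's theorem gives a constant $c_0>0$ such that
$$\Pr\{u+T/2<\tau\le u+3T/4\}\ge3c_0 .$$
On this event choose $k$ with $t_k<\tau\le t_{k+1}$. Then, w.o.p.,
$$2\ell<\bar g(t_k)\le2\ell+2L\ell .\tag{6}$$

Under (5), the real fronts have not merged at time $t_k$, and $X_u(\tau)-X_v(\tau)\le3\ell$. Until they merge, $Y_u-Y_v$ is a lazy symmetric simple walk. Since $D_v\le\ell$, they must have merged once this walk has fallen by $4\ell$ from its value at $\tau$. With $J=\lceil L\rceil$, such a walk falls by $4\ell$ within $J\ell^2$ steps with probability $1-O(J^{-1/2})$. Thus, outside an event of probability $o(1)$, front $u$ listens during $[t_k,t_{k+J+1})$.

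Consider the pairs $(k,z)$ with $t_k\le u+3T/4$, $z\in\ell\mathbb Z$ and $|z-p(t_k-u)|\le2L\sqrt T$. There are at most $CL(\sqrt T/\ell)^3$ of them. With $x=\lceil3L\ell\rceil$, define
$$\begin{aligned}
G_{k,z}&=\{z+\ell\le\bar X_u(t_k)<z+2\ell\},\\
E_{k,z}&=G_{k,z}\cap\{X_u(t_k)\ge z,\ \ \Lambda_k\le H,\ \ u\text{ listens during }[t_k,t_{k+J+1})\},\\
F_{k,z}&=\{z-x\le\bar X_v(t_k)<z\}.
\end{aligned}$$
Suppose that $\Pr\{\Lambda>H\}<c_0$. Then (5), (6) and the preceding paragraph give
$$\sum_{k,z}\Pr\{E_{k,z}\cap F_{k,z}\}\ge c_0 .\tag{7}$$

For each $k$, at most one $E_{k,z}$ occurs. If it does, the first listening window from $t_k$ onward has index at most $k+J$, and it is among the first $\lfloor H\rfloor+1$ listening windows. Hence
$$\sum_{k,z}\mathbf 1_{E_{k,z}}\le(J+1)(H+1)\le CLH .\tag{8}$$

*Step 3: What the front can know.* Fix $(k,z)$ and write $t=t_k$. With the convention $\xi_0=0$, define backward paths by
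$$b_n(t)=n,\qquad b_n(s)=b_n(s+1)-\xi_{b_n(s+1)}(s)\quad(0\le s<t).$$
These paths are nondecreasing in $n$. For $j\le s<t$, the definitions give
$$\begin{aligned}\bar X_j(s+1)\ge b_n(s+1)&\iff\bar X_j(s)\ge b_n(s),\\ X_j(s+1)\ge b_n(s+1)&\implies X_j(s)\ge b_n(s).\end{aligned}\tag{9}$$

Let $\mathcal G$ be the $\sigma$-field generated by $U$, the path $b_z$, the variables $\xi_n(s)$ with $s<t$ and $n\ge b_z(s+1)$, and all $\xi_n(s)$ with $s\ge t$. The event that $b_z$ equals a given path depends only on the variables along that path. Given $\mathcal G$, the remaining channel variables are therefore still independent Bernoulli($p$).

We claim that $E_{k,z}\in\mathcal G$. By (9), $\bar X_u(t)\ge n$ if and only if $b_n(u)=0$. The paths $b_n$ with $n\ge z$ are $\mathcal G$-measurable, so $G_{k,z}\in\mathcal G$.

Next, $I_{b_z(s)}(s)$ is $\mathcal G$-measurable for every $s\le t$, by induction on $s$. Indeed, let $n=b_z(s+1)$. By (1) and (2), $I_n(s+1)$ is determined by $(\xi_j(s))_{j\ge n}$ together with $I_n(s)$ if $\xi_n(s)=0$, or with $I_{n-1}(s)$ if $\xi_n(s)=1$. In both cases the latter is $I_{b_z(s)}(s)$.

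It follows that $\{X_u(t)\ge z\}=\{r_z(t)\ge u\}$ belongs to $\mathcal G$. On this event, (9) gives $X_u(s)\ge b_z(s)$ for $u\le s\le t$. By (2), both $\Lambda_k$ and the knowledge of node $X_u(t)$ are then determined by $\mathcal G$.

Finally, after time $t$ the node holding the front receives nothing until the front listens. By (1) and (2), the knowledge of the successive holders up to that slot is determined by $I_{X_u(t)}(t)$ and the channel variables from time $t$ onward. So the first listening slot from $t$ onward is determined by $\mathcal G$. This proves the claim.

*Step 4: A second moment.* Let $\mu_{k,z}=\Pr\{F_{k,z}\mid\mathcal G\}$ and $S=\lfloor pT/8\rfloor$. Then $t-S\ge v$ and $z-x-S>0$, so none of the paths below reaches $0$ during $[t-S,t]$.

By (9), $F_{k,z}$ implies $b_{z-x}<b_z$ on this interval. Until it meets $b_z$, the path $b_{z-x}$ uses only variables outside $\mathcal G$. Hence $\mu_{k,z}\le\psi(b_z)$, where $\psi(b)$ is the probability that an independent walk from $z-x$ stays below $b$ for $S$ steps.

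Likewise, $G_{k,z}$ implies $b_{z+2\ell}>b_z$ on the interval, and these two paths are independent walks until they meet. The square $\psi(b_z)^2$ is the probability that two further independent walks both stay below $b_z$. Lemma 3 therefore gives
$$\mathbb E\big[\mathbf 1_{G_{k,z}}\mu_{k,z}^2\big]\le C(L\ell/\sqrt T)^\nu .$$
By (7), Step 3, the Cauchy–Schwarz inequality and (8),
$$c_0^2\le\Big(\sum_{k,z}\mathbb E[\mathbf 1_{E_{k,z}}\mu_{k,z}]\Big)^2\le CLH\cdot L\Big(\frac{\sqrt T}{\ell}\Big)^3\Big(\frac{L\ell}{\sqrt T}\Big)^\nu=CL^{\nu-6}.$$
The right side tends to $0$, which is a contradiction. ∎

### C. Proof of Theorem 1

Let $\theta$ be a feasible distributed policy with $\Gamma=\Gamma(\theta)<\infty$, and put
$$\ell=\lceil L(2p\Gamma+1)\rceil .\tag{10}$$
By Lemma 1, some $u$ satisfies the first inequality in (4).

If $H<1$, then $\ell\ge\sqrt T/L^8$, so $\Gamma\ge c\sqrt N/L^9$. This implies both Theorem 2 and the first bound of Theorem 1.

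Assume now that $H\ge1$. Every listening window contains a pause, so Lemma 4 gives
$$c_0H\le\mathbb E\Lambda\le \mathbb E D_u(u+T)/p\le\ell .$$
Thus $\ell^{\nu-2}\ge cL^{-8}N^{(\nu-3)/2}$. Since $8/(\nu-2)<4$, (10) yields $\Gamma\ge N^\chi/L^5$.

The second bound is a standard convexity argument. Let $Q$ be the number of deliveries on link 2 in the first $M$ slots. Feasibility gives $\mathbb EQ\le p\eta M+o(M)$. Between deliveries $a_2$ grows by one per slot, so $\sum_{t<M}a_2(t)\ge M^2/(2(Q+1))$. By Jensen's inequality, the time average of $\mathbb Ea_2$ has lower limit at least $1/(2p\eta)$.

For $n\ge3$,
$$\mathbb E[a_n(t+1)-a_n(t)]\ge1-p\,\mathbb E[a_n(t)-a_{n-1}(t)].$$
Moreover, $a_n(M)^2/2\le\sum_{t\le M}a_N(t)$, so $\mathbb Ea_n(M)=o(M)$. Summing over $t$ shows that the time average of $\mathbb E[a_n-a_{n-1}]$ has lower limit at least $1/p$. Hence $\bar\Delta(\theta)\ge1/(2p\eta)+(N-2)/p$. ∎

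### D. Proof of Theorem 2

Let $\theta$ be non-resuming, and choose $\ell$ and $u$ as above. We may assume $H\ge1$. With probability $1-o(1)$, front $u$ pauses at most $\ell$ times before $u+T$, and (3) holds up to that time for all fronts in $[u,u+T]$. We work on this event. Front $u$ is then held by a relay throughout $[u+T/4,u+T]$.

Consider a maximal run of listening slots of $u$ whose last slot $s$ lies in $[u+T/4,u+T)$. By Definition 2, the holder receives a strictly fresher update in slot $s$. So some front $j>u$ merges with $u$ exactly at time $s+1$. From $X_j(s+1)=X_u(s+1)$ and (3),
$$p(j-u)+D_j(s+1)\le2L\sqrt T+\ell\le3L\sqrt T .\tag{11}$$

Let $S=\lfloor T/8\rfloor$. Different runs give fronts with different merging times, so these fronts occupy different nodes at time $u+2S$. By (11) and (3), they also satisfy conditions 1 and 2 of Lemma 2 on $[u+S,u+2S]$. Outside an event of probability $o(1)$, there are therefore fewer than $K$ such runs.

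At most one further run is unfinished at time $u+T$. Each run has at most $\ell$ slots before that time, so it meets at most two windows. Hence $\Pr\{\Lambda>2K\}=o(1)$, and Lemma 4 forces $H<2K$.

It follows that $(\sqrt T/\ell)^{\nu-3}\le3L^{13}$. Since $13/(\nu-3)<12$, (10) yields $\Gamma\ge\sqrt N/L^{13}$. ∎

## V. Proof of Theorem 3: Performance Analysis for RTL

### A. Good Frames

Consider one frame, with time measured from its start. Packet $j$ is launched at time $jm$. In this section, "front $j$" means the front with $u=jm$, and we index $X,Y,D,\zeta,\sigma$ by $j$.

Until its arrival, front $j$ sits at the foremost live packet with index at least $j$. We call this packet its *carrier*. A live packet $i$ is the carrier of front $i$. A blocked front has an older live packet at the next node, which we call its *blocker*. Every front blocked by packet $i$ is at the same node as front $i+1$.

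The following lemma is proved in Appendix B.

**Lemma 5.** *Let $\zeta(s),\zeta'(s)$ be Bernoulli($p$) and $\kappa(s)$ be Bernoulli($\rho$), all independent. Put*
$$A(t)=\sum_{s<t}(p-\zeta(s)),\qquad Z(t)=\sum_{s<t}(\zeta(s)-\zeta'(s)).$$
*Call $t\ge1$ a double record if $A(t)>A(s)$ and $Z(t)<Z(s)$ for all $0\le s<t$.*

*(a) With probability at least $c$, some double record $t<B$ has $Z(t)\le-3\sqrt B$ and $\kappa(t)=\zeta'(t)=1$.*

*(b) W.o.p. at most $2L^2B^{1/6}$ times $t<B$ satisfy both $A(t)=\max_{s\le t}A(s)$ and $\kappa(t)=1$.*

We apply the lemma within a block, with $\zeta=\zeta_i$, with $\zeta'=\zeta_{i+1}$, and with $\kappa$ the coins of packet $i$ in rule 4. The header of packet $i$ then contains $h=\max_{s\le t}A(s)-A(t)$.

A *trial* of packet $i$ begins at a slot $s_0$ in which $i$ blocks front $i+1$, provided that no trial of $i$ is in progress. Let $t_0>s_0$ be the next block boundary. The trial lasts until $t_0+B$. With $Z_i=Y_i-Y_{i+1}$, it *succeeds* if the following hold.

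- **(T1)** $|Z_i(s)-Z_i(s_0)|\le\sqrt B$ for $s_0\le s\le t_0$.
- **(T2)** At $t_0$, packet $i$ becomes active and the carrier of front $i+1$ becomes inactive.
- **(T3)** The event of Lemma 5(a) occurs in the block starting at $t_0$.

If $i$ ceases to be live during the trial, we complete the trial with fresh independent variables. By Kolmogorov's inequality, (T1) has conditional probability at least $1/2$. Given the past, a trial therefore succeeds with probability at least $c/8$.

Call the frame *good* if the following hold within it.

- **(G1)** Inequality (3) holds for every front $j$ during its first $R=\lceil2N/p\rceil$ slots.
- **(G2)** During its first $R$ slots, no packet listens more than $2L^2B^{1/6}$ times in one block.
- **(G3)** The conclusion of Lemma 2 holds for the fronts of the frame on every interval $[jm+\lceil s/2\rceil,jm+s]$ with $P^2\le s\le R$.
- **(G4)** No packet has its first $\lceil L^2\rceil$ trials all fail.

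Each item consists of polynomially many events, whatever the value of $m$. Hence a frame is good w.o.p.

### B. The Loss in a Good Frame

**Lemma 6.** *In a good frame, $D_j\le P$ for every front $j$ at all times.*

*Proof.* Suppose that all losses are at most $P$ at time $t$. We show that they are at most $P-1$. The lemma then follows by induction, because a loss starts at $0$ and grows by at most one per slot.

All times below are at most $t$. By (G1), a front launched at least $R$ slots ago has arrived. So (G1) and (G2) apply to every front still under way.

*Step 1: Few packets come near a front.* Say that a live packet $i$ is *near* a front $j$ that is under way if $|X_i-X_j|\le2KP$. If this happens at time $jm+s$, then (G1) gives
$$p|i-j|m\le2KP+P+L\sqrt s+L\sqrt{s+|i-j|m}.$$
Since $m\ge LKP$, it follows that
$$|i-j|m\le4L\sqrt s/p,\qquad\text{and}\qquad s\ge P^2\ \text{ if } i\ne j.\tag{12}$$

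Now let $P^2\le s\le R$. Consider the packets $i$ with $|i-j|m\le6L\sqrt s/p$ that are live at time $jm+s$. They occupy different nodes, and their losses are at most $P\le\sqrt s$. At time $jm+\lceil s/2\rceil$ they have been launched and lie within distance $CL\sqrt s$ of each other. By (G3), there are fewer than $K$ of them.

Together with (12), this shows that fewer than $K$ packets are near $j$ at any one time. Moreover, a packet that is near $j$ at a time in $[jm+s,jm+2s)$ belongs to the set just counted. Taking $s=P^2,2P^2,4P^2,\dots$ shows that at most $CKL$ packets are ever near $j$. These include all its carriers and blockers.

*Step 2: Listening.* By (G2) and Step 1, a front listens at most $CKL\cdot2L^2B^{1/6}\le\sqrt B/2$ times in a block. Its carrier changes at most $CKL$ times, and it is under way for at most $R/B+2$ blocks. Its total number of listening slots is therefore at most
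$$(R/B+2+CKL)\cdot 2L^2B^{1/6}\le CL^2\sqrt B .\tag{13}$$

*Step 3: The loss in one block.* Let $t_0$ be the start of a block, and write $d_j(s)=D_j(s)-D_j(t_0)$ for $t_0\le s\le t_0+B$. A front that is blocked in this block was launched before $t_0$, by (12).

If front $j$ is not blocked during $[t_0,s)$, it loses at most $\sqrt B/2$ there. Otherwise let $s'$ be its last blocked slot before $s$, and let $i$ be the blocker. The gap $X_i-X_j$ is $1$ at time $s'$ and at least $1$ at time $t_0$. So $j$ has advanced at least as far as $i$ between these times. By (G1), $d_j(s')\le d_i(s')+2L\sqrt B$, and therefore
$$d_j(s)\le d_i(s')+3L\sqrt B .$$
Also, $X_i(t_0)-X_j(t_0)\le1+2L\sqrt B+P\le2P$.

Repeat this argument with $(i,s')$ in place of $(j,s)$. The successive blockers are distinct packets, all live at $t_0$. If there were $K$ of them, they would all be near $j$ at $t_0$, contrary to Step 1. Hence a front loses at most $3KL\sqrt B$ in any block.

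*Step 4: A successful trial removes the blocker.* Suppose that a trial of $i$ succeeds and that $i$ is still live at its end. Put $g=X_i-X_{i+1}\ge1$. If front $i+1$ is blocked in slot $s$, then
$$g(s+1)\le1+\zeta_i(s).\tag{14}$$
If it is not blocked during $[s,s')$, then
$$g(s')\le g(s)+Z_i(s')-Z_i(s)+\#\{\text{listening slots of front } i+1\text{ in }[s,s')\}.\tag{15}$$
Apply these at the last blocked slot before $t_0$. By (T1) and Step 2,
$$g(t_0)\le2+2\sqrt B+\sqrt B/2\le3\sqrt B.$$

By (T2), front $i+1$ does not listen in the next block. Let $t^*$ be the double record given by (T3). If front $i+1$ were not blocked during $[t_0,t^*)$, then (15) would give $g(t^*)\le0$, which is impossible. Let $s$ be its last blocked slot in that interval. There are two cases.

- If $s+1<t^*$, then $Z_i(t^*)-Z_i(s+1)\le-1$, so (14) and (15) give $g(t^*)=1$.
- If $s+1=t^*$, the record forces $\zeta_i(s)=0$, so (14) gives $g(t^*)=1$.

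At time $t^*$, packet $i$ is active, $h=0$ and $\kappa=1$, so its holder listens. Since $\zeta_{i+1}(t^*)=1$, packet $i$ is overwritten. This is a contradiction.

By (G4), each packet therefore begins at most $\lceil L^2\rceil$ trials. Every slot in which it blocks belongs to a trial, and a trial meets two blocks. So each packet acts as a blocker in at most $3L^2$ blocks.

*Step 5: Summation.* By Steps 1 and 4, front $j$ is blocked in at most $CKL^3$ blocks. By Step 3 and (13),
$$D_j(t)\le CKL^3\cdot3KL\sqrt B+CL^2\sqrt B\le CL^{14}\sqrt B\le P-1 .\qquad∎$$

### C. Average AoI and Average Number of Transmissions

Each packet crosses each link at most once, and each transmission succeeds with probability $p$. The transmission rate of a relay is thus at most $1/(pm)\le\eta$, so the policy is feasible.

The frames are independent and identically distributed, and each is bad with probability at most $N^{-7}$. In a good frame, every front $j$ launched at least $R$ slots before the end arrives within $R$ slots. For such $j$, Wald's identity and Lemma 6 give
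$$p\,\mathbb E\min(\sigma_j,R)\le N+P+1 .$$

We return to fronts indexed by all times $u$. Since $a_N(t)$ counts the fronts under way at time $t$, we have $\sum_{t<M}a_N(t)\le\sum_{u<M}\sigma_u$. Also $\sigma_u\le u'-u+\sigma_{u'}$ for every $u'\ge u$.

If the frame of $u$ is good and $u$ is not among its last $R+m$ slots, take $u'$ to be the first launch time at or after $u$. The wait $u'-u$ averages at most $m/2$. In the remaining cases take $u'$ to be the start of the next good frame.

Bad frames add at most $CmN^3\cdot N^{-7}$ to the average. The last $R+m$ slots of the frames add at most $C(R+m)^2/(mN^3)$. Hence
$$\bar\Delta(\theta_{\rm RTL})\le\frac{N+P}{p}+\Big(\frac12+\frac C{N^3}\Big)m+C .\tag{16}$$
Substituting the values of $m$ and $P$ proves the first bound of Theorem 3.

For the variant with $\rho=0$, all losses vanish until the first blocked slot of a frame. Under (G1), consecutive fronts under way are then at distance at least $pm-2L\sqrt R>1$. So no front is ever blocked, and (16) holds with $P=0$. A relay sets a useful update aside only at the end of a frame, and then it listens until a fresher one arrives. The variant is therefore non-resuming. ∎

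## VI. Conclusions

In a long line of identical erasure links, half-duplex relays that learn about the upstream only through decoded packets lose a polynomial amount of age, however much feedback they have. For a fixed budget, the best non-resuming policy has excess $N^{1/2+o(1)}$, and the two-hop threshold rules belong to this class. Brief listening at record lateness lowers the excess to at most $N^{3/8+o(1)}$.

We have not determined the optimal growth rate, which lies between $N^{0.266}$ and $N^{3/8+o(1)}$. Unequal links, carrier sensing and centralized scheduling are not covered by our results.

## Appendix A: Proof of Lemmas in Section IV

### A. Proof of Lemma 1

We have $a_N(t)=\#\{0\le u\le t:X_u(t)<N\}$. Fix $S'\ge S$ and put $\sigma_u'=\min(\sigma_u,S')$. Then $\sum_{t<M+S'}a_N(t)\ge\sum_{u<M}\sigma'_u$. By Wald's identity and Markov's inequality,
$$p\,\mathbb E\sigma'_u=\mathbb EX_u(u+\sigma_u')+\mathbb ED_u(u+\sigma_u')\ge N-\frac N{S'}\mathbb E\sigma'_u+\mathbb ED_u(u+S).$$
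Averaging over $u<M$ bounds the limit in the lemma by $(p+N/S')\bar\Delta(\theta)-N$. Now let $S'\to\infty$. ∎

### B. Proof of Lemma 2

Under (3), fronts satisfying conditions 1–3 stay at different nodes and within distance $W=3L^2\sqrt S$ of each other throughout the interval.

Fix a set of $K$ fronts. Put $\delta=\lceil2W/K\rceil$, so that $L^2\le\delta\le7\sqrt S/L^3$. The interval contains $J'=\lfloor S/\delta^2\rfloor\ge cL^6$ consecutive stages of $\delta^2$ slots.

At the start of a stage, at most $K/2$ of the gaps between consecutive fronts exceed $\delta$. We can therefore select $\lceil K/5\rceil$ disjoint pairs at distance at most $\delta$. A pair *scores* if, during the stage, the walk $Y$ of its rear front gains at least $2\delta$ on that of its leading front.

If two of the fronts meet, one arrives, or their spread exceeds $W$, we continue from then on with fresh independent variables and arbitrary disjoint pairs. The total score is then binomial with $\lceil K/5\rceil J'$ trials. Its success probability is at least $c$, by the central limit theorem. So the score is at least $cKJ'$, except with probability $e^{-cKL^6}$. There are at most $e^{3KL}$ sets of $K$ fronts, so w.o.p. this holds for all of them.

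The rear front of a scoring pair stays behind its leader, so it loses at least $\delta$ in that stage. The total loss of the $K$ fronts is thus at least $cKJ'\delta\ge cKL^3\sqrt S$. This contradicts condition 2. ∎

### C. Proof of Lemma 3

By [15], a centered walk with bounded i.i.d. steps can be coupled to a Brownian motion of the same variance. Under this coupling, their maximal distance over $S$ steps exceeds $C\ln S+y$ with probability at most $Ce^{-cy}$.

Hence, w.o.p., the four centered walks stay within $L^2$ of independent Brownian motions $W_0,\dots,W_3$, including between integer times. The event of the lemma then forces $(W_0,W_1,W_2,W_3)+4x(1,0,-1,-1)$ to remain until time $S$ in the cone
$$\{y\in\mathbb R^4:\ y_0>y_1,\ y_1>y_2,\ y_1>y_3\}.$$

This cone is the product of the line spanned by $(1,1,1,1)$ and a three-dimensional cone. The unit inward normals of its faces have inner products $-\frac12,-\frac12,\frac12$. Its cross-section is therefore the spherical triangle with angles $\pi/3,\pi/3,2\pi/3$.

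By [16], [17], Brownian motion from a fixed interior point of this three-dimensional cone survives until time $s$ with probability asymptotic to $Cs^{-\nu/2}$, where $\nu(\nu+1)=\lambda$. Brownian scaling gives the bound $C(x/\sqrt S)^\nu$. This also absorbs the failure probability of the coupling. ∎

## Appendix B: Proof of Lemma 5

We use the following case of [18, Th. 1]. Consider a centered planar walk with bounded i.i.d. steps and identity covariance. Start it in a convex wedge of opening $\omega$, at a point from which it can move arbitrarily far along an interior direction without leaving the wedge. Then it survives $t$ steps with probability asymptotic to $Ct^{-\pi/(2\omega)}$. For a half-line the corresponding rate is $t^{-1/2}$.

*(a)* Let $\varphi_t$ be the probability that $t$ is a double record, and put $A'(t)=\sum_{s<t}(\zeta'(s)-p)$. Since $-Z=A+A'$, reversing time gives
$$\varphi_t=\Pr\{A(s)>0\text{ and }A(s)+A'(s)>0\text{ for }1\le s\le t\}.$$
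The coordinates $A$ and $A'$ are independent with equal variances, and the wedge has opening $3\pi/4$. The first step must be $(p,1-p)$, which is an interior direction. Hence $\varphi_t\sim Ct^{-2/3}$.

Let $\Xi$ count the times $t\in[B/2,B)$ with the properties in (a). The events "$t$ is a double record" and "$Z(t)\le-3\sqrt B$" are both decreasing in the variables $\zeta$ and increasing in the variables $\zeta'$. The second has probability at least $c$. By the Harris inequality [19] they are positively correlated. Both are independent of $\kappa(t)$ and $\zeta'(t)$, so
$$\mathbb E\,\Xi\ge c\rho\sum_{B/2\le t<B}\varphi_t\ge c .$$

If $t<t'$ are double records, then $t'-t$ is a double record of the walk restarted at $t$. Therefore
$$\mathbb E\,\Xi^2\le\rho\sum_{t<B}\varphi_t+2\Big(\rho\sum_{t<B}\varphi_t\Big)^2\le C .$$
It follows that $\Pr\{\Xi\ge1\}\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2\ge c$.

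*(b)* The intervals between successive times with $A(t)=\max_{s\le t}A(s)$ are i.i.d. Each exceeds $B$ with probability at least $c/\sqrt B$. So there are at most $L^2\sqrt B$ such times before $B$, except with probability $e^{-cL^2}$. By the Chernoff bound, w.o.p. at most $2\rho L^2\sqrt B=2L^2B^{1/6}$ of them have $\kappa(t)=1$. ∎
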